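# On optimal recommendation with the two-tower model for new users and new items

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The two-tower model writes a rating as the inner product of a user embedding and an item embedding. Existing theory bounds its average error on randomly sampled pairs, which does not control the quality of the one item that is recommended. We determine how fast the recommendations themselves can converge to the optimal ones. Users arrive in an arbitrary order, each with an arbitrary catalog, and only the recommended item is rated. If the towers are $\beta$-Hölder and $d$ is the larger of the two intrinsic dimensions, the minimax regret over $T$ rounds is $T^{(\beta+d)/(2\beta+d)+o(1)}$, uniformly in the embedding dimension $p$. One polynomial-time algorithm attains this exponent without knowing $d$ or $p$, and without any coverage, incoherence or eigenvalue condition. The $o(1)$ term cannot in general be replaced by logarithmic factors, because changing catalogs can force an extra factor $\exp(c\sqrt{\log\min\{p,T\}})$. For a fixed catalog and $\beta\le1$, a second algorithm is optimal up to logarithmic factors at every $p$.

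**Keywords:** Cold start, Contextual bandit, Intrinsic dimension, Minimax regret, Two-tower model

## 1 INTRODUCTION

A recommender system learns only from the items it chooses to show. Its performance is therefore measured by regret, the total rating lost relative to showing each user the best available item. The relevant theory falls into three groups.

- *Smoothness-based methods* treat the rating as a smooth function of user and item covariates. For Lipschitz ratings and dimensions $d_u$ and $d_i$, the optimal regret exponent is $(1+d_u+d_i)/(2+d_u+d_i)$ (Lu et al., 2010; Slivkins, 2014). Higher smoothness is understood for a single user (Liu et al., 2021) and for finitely many items (Hu et al., 2022).
- *Regression-based methods* allow general models, but pay a factor equal to the square root of the catalog size (Foster and Rakhlin, 2020).
- *Low-rank methods* share information across a finite set of returning users and items, typically under incoherence conditions (Jedra et al., 2024).

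The two-tower model (Yi et al., 2019) combines smoothness with low rank, and it can score users and items that have never been seen. Our starting point is Anonymous (n.d.). That paper shows that two-tower networks fitted to $T$ ratings have squared $L^2$ error of order $T^{-2\beta/(2\beta+d)}$, up to logarithms, where $d=\max\{d_u,d_i\}$. Related rates appear in Jaiswal (2024), and Nakada and Cai (2026) prove minimax rates for ranking from independent samples. All of these are averages under the training distribution. The best item for a user may have negligible probability under that distribution, and a new item may have none. It has thus remained open whether the gain from $d_u+d_i$ to $\max\{d_u,d_i\}$ survives when the model is used to recommend.

The main contribution of this paper is to show that it does. Put

$$\alpha=\frac{\beta+d}{2\beta+d},\qquad d=\max\{d_u,d_i\}.$$

For every $\beta>0$, every embedding dimension, and arbitrary sequences of users and catalogs, the minimax regret is $T^{\alpha+o(1)}$ (Theorems 2 and 4). In the exponent, learning both towers costs no more than learning the harder one with the other known. For Lipschitz towers of equal dimension, average regret $\epsilon$ is reached after about $\epsilon^{-2-d}$ rounds, instead of $\epsilon^{-2-2d}$. Kernel bandits (Valko et al., 2013) with a tensor-product Sobolev kernel on $d$-dimensional cubes give the larger exponent $1/2+d/(4\beta)$, which is vacuous when $\beta\le d/2$.

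We also find that changing catalogs carry a price that is invisible in the exponent. With a fixed catalog and $\beta\le1$, the regret is $O(T^\alpha\log^4T)$ at every embedding dimension (Theorem 3). With changing catalogs, no power of $\log T$ suffices uniformly in the embedding dimension (Theorem 4).

Section 1.1 fixes notation, and Section 2 gives the model and the main algorithm. Section 3 states the upper bounds, Section 4 the lower bounds, and Section 5 summarizes. All proofs are in the appendices.

### 1.1 Notations and definitions

Let $r=\lceil\beta\rceil-1$. For $f:[0,1]^D\to\mathbb R^p$, define

$$\|f\|_\beta=\max\Big\{\max_{|\nu|\le r}\sup_x\|\partial^\nu f(x)\|_2,\ \max_{|\nu|=r}\sup_{x\ne x'}\frac{\|\partial^\nu f(x)-\partial^\nu f(x')\|_2}{\|x-x'\|_\infty^{\beta-r}}\Big\}.$$

The coordinatewise Hölder bound of Anonymous (n.d.) implies a bound on this norm that is larger by a factor $O(\sqrt p)$.

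The *level-$j$ cubes* are the dyadic cubes of side $2^{-j}$, with boundaries assigned so that they partition $[0,1]^D$. For $K\ge2$, a set has *dimension $d'$ with constant $K$* if it meets at most $K2^{d'j}$ level-$j$ cubes for every $j\ge0$. This holds, for some $K$, whenever $d'$ exceeds the upper Minkowski dimension of the set.

Constants $c,C$ may change between occurrences. They depend on the parameters $\beta,M,\sigma,K,d_u,d_i,D_u,D_i$ introduced below, but never on $T$, $p$ or the catalog sizes. Further dependence is shown by a subscript. Throughout, $T\ge2$.

## 2 TWO-TOWER MODEL

Users have covariates in $\mathcal X\subset[0,1]^{D_u}$ and items in $\mathcal Y\subset[0,1]^{D_i}$. These sets have dimensions $d_u\in(0,D_u]$ and $d_i\in(0,D_i]$ with constant $K$. The mean rating is

$$R^*(x,y)=\langle f(x),g(y)\rangle,\qquad \|f\|_\beta\le M,\quad\|g\|_\beta\le M,\tag{1}$$

where the unknown towers $f$ and $g$ map the ambient cubes into $\mathbb R^p$.

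In round $t$, the learner sees a user $x_t\in\mathcal X$ and a finite nonempty catalog $A_t\subset\mathcal Y$. It recommends $y_t\in A_t$ and observes $k_t=R^*(z_t)+\epsilon_t$, where $z_t=(x_t,y_t)$. The noise variables are i.i.d., centered and $\sigma$-sub-Gaussian. The sequence $(x_t,A_t)$ is fixed in advance but otherwise arbitrary, so no user or item need appear twice. The regret is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_{y\in A_t}R^*(x_t,y)-R^*(x_t,y_t)\Big).$$

We write $\mathfrak R_T(p)$ for its minimax value over all such instances.

The algorithm does not estimate the towers separately. A *$(j,l)$-cell* is the product of a level-$j$ user cube and a level-$l$ item cube. Its *local monomials* are the monomials of degree at most $r$ in each of $x$ and $y$, in coordinates that rescale the cell to the unit cube, extended by zero outside the cell. Let $\phi_{jl}(z)$ list the local monomials of all $(j,l)$-cells at $z$. With $C_0$ as in Lemma 1 below, set

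$$\psi(z)=\big(C_02^{-\beta(j+l)}\phi_{jl}(z)\big)_{0\le j,l\le\bar J},\qquad \bar J=\lceil\beta^{-1}\log_2T\rceil .$$

For a set $\Omega$ of past rounds, define the *width*

$$w_\Omega(z)=\min_{\lambda\in\mathbb R^\Omega}\Big\{\Big\|\psi(z)-\sum_{t\in\Omega}\lambda_t\psi(z_t)\Big\|_1+\frac{C_0}{T}(1+\|\lambda\|_1)+\kappa\|\lambda\|_2\Big\}.\tag{2}$$

Here $\kappa=\sigma\sqrt{2\log(2^{D_iJ'+1}T^3)}$ and $J'=\lceil\log_2T/\min\{\beta,1\}\rceil$. The prediction is $\hat R_\Omega(z)=\sum_{t\in\Omega}\lambda_tk_t$, for a minimizer $\lambda$ chosen without looking at the ratings. This balances worst-case bias against noise, as in Donoho (1994).

Recommendations follow the staged elimination scheme of Auer (2002).

**Algorithm 1.** Start with empty sets $\Omega_1,\Omega_2,\dots$. In round $t$, let $A$ contain one item of $A_t$ from each level-$J'$ cube that $A_t$ meets. For $\ell=1,\dots,\lceil\log_2T\rceil$:

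1. If some $y\in A$ has $w_{\Omega_\ell}(x_t,y)>2^{-\ell}$, recommend the first such item, add $t$ to $\Omega_\ell$, and end the round.
2. Otherwise, keep in $A$ only the items whose prediction $\hat R_{\Omega_\ell}(x_t,y)$ is within $2^{1-\ell}$ of the largest.

If all stages are passed, recommend any remaining item.

Problem (2) is a second-order cone program, and solving it to accuracy $1/T$ changes only constants below. The running time is therefore polynomial in $T$ and the catalog sizes. The algorithm does not use $p$, $d_u$, $d_i$, $K$, $\mathcal X$ or $\mathcal Y$.

## 3 STATISTICAL GUARANTEES

### 3.1 Approximation error

The first lemma is a multiscale expansion of the kind used for sparse grids (Bungartz and Griebel, 2004).

**Lemma 1.** *There is $C_0=C_0(\beta,M,D_u,D_i)$ such that every $R^*$ in (1) satisfies $\sup_z|R^*(z)-\langle\theta^*,\psi(z)\rangle|\le C_0/T$ for some $\theta^*$ with $\|\theta^*\|_\infty\le1$.*

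The errors of the two towers multiply, so accuracy close to $2^{-\beta J}$ needs only the levels $j+l\le J$. These involve about $2^{dJ}$ coefficients, which explains the maximum of the two dimensions.

This count does not by itself bound the regret. When a model with $D$ features is extrapolated to a new action, its approximation error can be amplified by a factor of nearly $\sqrt D$ (Lattimore et al., 2020). Maran and Szepesvári (2026) give sharper guarantees in kernel settings, but we need a bound for arbitrary sets of observed pairs. We obtain it by covering the triangle $j+l\le J$ with a bounded number of slightly finer levels, and then applying the following lemma.

**Lemma 2.** *Fix $s\ge1$ and $\gamma\in(0,1)$, and let $m$ be sufficiently large in terms of $s$ and $\gamma$. Split the coordinates of $\mathbb R^D$ into $s$ groups. Suppose that each of $\varphi_1,\dots,\varphi_n\in[-1,1]^D$ has at most one nonzero entry per group. If $m^\gamma D\le n\le m$, then there are an index $e$ and weights $\lambda$ with*

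$$\|\lambda\|_1\le m^\gamma,\qquad\Big\|\varphi_e-\sum_{e'<e}\lambda_{e'}\varphi_{e'}\Big\|_1\le\frac1m .$$

For the signed incidence vectors of a graph, this is the greedy spanner bound of Althöfer et al. (1993). The general proof combines backfitting (Buja et al., 1989), extraction of expanding subsets (Komlós and Szemerédi, 1996) and Nash inequalities (Diaconis and Saloff-Coste, 1996).

### 3.2 Strong convergence

Lemma 2 limits how often a new pair can be uncertain, however the pairs are chosen.

**Lemma 3.** *Let $\gamma>0$, $0<\Delta\le1$ and $n\le T$. If $z_1,\dots,z_n\in\mathcal X\times\mathcal Y$ satisfy $w_{\{1,\dots,t-1\}}(z_t)>\Delta$ for every $t$, then $n\le C_\gamma T^\gamma\Delta^{-2-d/\beta}$.*

The first consequence concerns passively collected ratings.

**Theorem 1.** *Let $z_1,\dots,z_T\in\mathcal X\times\mathcal Y$ be any fixed sequence. Let $\hat R_t$ and $w_t$ be the prediction and width at $z_t$ computed from the earlier rounds. With probability at least $1-1/T$, we have $|\hat R_t-R^*(z_t)|\le w_t$ for all $t$. Moreover, for every $\gamma>0$,*

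$$\frac1T\sum_{t=1}^Tw_t^2\le C_\gamma T^{-2\beta/(2\beta+d)+\gamma}.$$

Thus the exponent known for the average error under random sampling is attained by simultaneous confidence intervals for individual pairs, under any design. Because these intervals identify which predictions are unreliable, they can direct exploration.

**Theorem 2.** *For every $\gamma>0$, every $p$, and every sequence of users and catalogs, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le C_\gamma T^{\alpha+\gamma}.$$

The algorithm does not depend on $\gamma$, so its regret is $T^{\alpha+o(1)}$. It does not depend on the dimensions either, so the same exponent holds on any fixed sets of upper Minkowski dimension at most $d$.

### 3.3 Fixed catalog

When every user sees the same catalog, a simpler method is available for $\beta\le1$. For $(x,y)$ and $(x',y')$ in one $(j,l)$-cell,

$$|R^*(x,y)-R^*(x,y')-R^*(x',y)+R^*(x',y')|=|\langle f(x)-f(x'),g(y)-g(y')\rangle|\le M^22^{-\beta(j+l)}.\tag{3}$$

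A large group of users therefore agrees on comparisons between nearby items, and a small group agrees on comparisons between distant items. We hold a tournament in which the item cubes grow while the user cubes shrink. The arrangement of cells is that of the butterfly algorithm for oscillatory integrals (Candès et al., 2009), and each match uses successive elimination (Even-Dar et al., 2006).

**Theorem 3.** *Suppose that $\beta\le1$ and $A_t=\mathcal Y$ for all $t$. Given $d$, Algorithm 2 of Appendix C satisfies $\mathrm{Reg}_T\le CT^\alpha\log^4T$ for every $p$. This holds even if the users are chosen in response to past outcomes.*

## 4 SYNTHETIC EXAMPLES

Two families of instances show that the exponent is optimal and that changing catalogs are harder than fixed ones.

**Theorem 4.** *The following hold for all sufficiently large $T$.*

*(i) $\mathfrak R_T(p)\ge cT^\alpha$ for every $p\ge1$, even with a fixed catalog.*

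*(ii) If $d_u=d_i$ is an integer, then $\mathfrak R_T(p)\ge cT^\alpha\exp\big(c\sqrt{\log\min\{p,T\}}\big)$.*

Together with Theorem 2, part (i) gives $\log\mathfrak R_T(p)/\log T\to\alpha$, uniformly in $p$. Its proof is the usual construction with small bumps.

Part (ii) uses both towers. A user whose covariate has digits $u_1\cdots u_s$ is offered items whose fine digits are $u_s\cdots u_1$, as in the point set of Hammersley (1960). On these pairs, a narrow spike is a sum of products of coarser functions, plus a remainder of relative size $2^{-s}$. The model can then hide much taller spikes than bumps allow. Theorem 3 shows that a fixed catalog prevents this when $\beta\le1$.

## 5 SUMMARY

The larger of the two intrinsic dimensions governs recommendation in the two-tower model, as it governs prediction. This holds for arbitrary new users and items, at every smoothness level and every embedding dimension. Changing catalogs leave the exponent intact, but can cost more than any power of a logarithm.

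Several limitations remain. The constants from Lemma 2 grow very quickly as $\gamma\to0$, so Theorems 1 and 2 are asymptotic. We have not located the exact factor between $\exp(c\sqrt{\log T})$ and $T^{o(1)}$. Theorem 2 assumes that arrivals do not react to past ratings. Finally, the upper bounds are for the algorithms given here, and do not cover networks trained by gradient descent.

## REFERENCES

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. In *NeurIPS*.

Althöfer, I., Das, G., Dobkin, D., Joseph, D., and Soares, J. (1993). On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9:81–100.

Anonymous (n.d.). On strong convergence of the two-tower model for recommender system. Manuscript under double-blind review.

Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 3:397–422.

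Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32:48–77.

Buja, A., Hastie, T., and Tibshirani, R. (1989). Linear smoothers and additive models. *Annals of Statistics*, 17:453–510.

Bungartz, H.-J. and Griebel, M. (2004). Sparse grids. *Acta Numerica*, 13:147–269.

Candès, E., Demanet, L., and Ying, L. (2009). A fast butterfly algorithm for the computation of Fourier integral operators. *Multiscale Modeling & Simulation*, 7:1727–1750.

Diaconis, P. and Saloff-Coste, L. (1996). Nash inequalities for finite Markov chains. *Journal of Theoretical Probability*, 9:459–510.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270.

Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105.

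Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*.

Hammersley, J. M. (1960). Monte Carlo methods for solving multivariable problems. *Annals of the New York Academy of Sciences*, 86:844–874.

Hu, Y., Kallus, N., and Mao, X. (2022). Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes. *Operations Research*, 70.

Jaiswal, A. K. (2024). Towards a theoretical understanding of two tower recommendation models. arXiv:2403.00802.

Jedra, Y., Réveillard, W., Stojanovic, S., and Proutiere, A. (2024). Low-rank bandits via tight two-to-infinity singular subspace recovery. In *ICML*.

Komlós, J. and Szemerédi, E. (1996). Topological cliques in graphs II. *Combinatorics, Probability and Computing*, 5:79–90.

Koutis, I. (2014). Simple parallel and distributed algorithms for spectral graph sparsification. In *SPAA*.

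Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. In *ICML*.

Liu, Y., Wang, Y., and Singh, A. (2021). Smooth bandit optimization: Generalization to Hölder space. In *AISTATS*.

Lu, T., Pál, D., and Pál, M. (2010). Contextual multi-armed bandits. In *AISTATS*.

Maran, D. and Szepesvári, C. (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.

Nakada, R. and Cai, T. (2026). Shared representation learning for contrastive and ranking objectives: Population targets and minimax-optimal transfer. arXiv:2612.25860.

Slivkins, A. (2014). Contextual bandits with similarity information. *Journal of Machine Learning Research*, 15:2533–2568.

Valko, M., Korda, N., Munos, R., Flaounas, I., and Cristianini, N. (2013). Finite-time analysis of kernelised contextual bandits. In *UAI*.

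Yi, X., Yang, J., Hong, L., Cheng, D. Z., Heldt, L., Kumthekar, A., Zhao, Z., Wei, L., and Chi, E. (2019). Sampling-bias-corrected neural modeling for large corpus item recommendations. In *RecSys*.

## APPENDIX A: PROOFS OF LEMMAS 1 AND 3 AND THEOREMS 1 AND 2

**Proof of Lemma 1.** On each level-$j$ cube, let $P_jf$ be the degree-$r$ Taylor polynomial of $f$ at the center, and put $P_{-1}f=0$. Taylor's theorem gives $\sup_x\|f(x)-P_jf(x)\|_2\le C2^{-\beta j}$. Hence $f_j=P_jf-P_{j-1}f$ is polynomial on level-$j$ cubes and has norm at most $C2^{-\beta j}$ everywhere. Define $g_l$ in the same way.

On each $(j,l)$-cell, $\langle f_j,g_l\rangle$ is a combination of local monomials and is bounded by $C2^{-\beta(j+l)}$. By equivalence of norms on a fixed space of polynomials, its coefficients obey a bound of the same form. The sum over $j,l\le\bar J$ is $\langle P_{\bar J}f,P_{\bar J}g\rangle$, which is within $C/T$ of $R^*$. All these constants depend only on $\beta,M,D_u,D_i$. ∎

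Consequently, if the pairs in $\Omega$ and the query $z$ are fixed independently of the noise in $\Omega$, the sub-Gaussian tail bound gives

$$\mathbb P\big(|\hat R_\Omega(z)-R^*(z)|>w_\Omega(z)\big)\le2e^{-\kappa^2/(2\sigma^2)}=2^{-D_iJ'}T^{-3}.\tag{4}$$

**Proof of Lemma 3.** Since $n\le T$, we may assume that $T$ is large and $\Delta\ge T^{-1/2}$. Fix a small $\gamma'\in(0,1/4)$ and a large integer $s_0$, and put $L=T^{\gamma'}$. Let $J$ be the least integer with $2^{-\beta J}\le\Delta/L^2$, so that $J\le\bar J$. Write $\psi=(\psi^{\rm lo},\psi^{\rm hi})$, where $\psi^{\rm lo}$ contains the levels $j+l\le J$. For all $z$,

$$(1+L)\|\psi^{\rm hi}(z)\|_1\le C(1+L)(J+1)2^{-\beta J}\le\Delta/4.\tag{5}$$

*Covering the triangle.* Put $h=\lceil(J+1)/s_0\rceil$. Define the corners $(j_a,l_a)=(ah,J-(a-1)h)$ for those $a\ge1$ with $(a-1)h\le J$. There are at most $s_0$ of them. If $j+l\le J$, then $a=\lfloor j/h\rfloor+1$ satisfies $j\le j_a$ and $l\le l_a$.

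Let $\varphi(z)=(\phi_{j_al_a}(z))_a$, restricted to cells that meet $\mathcal X\times\mathcal Y$. On a finer cell, a local monomial is a combination of that cell's local monomials with bounded coefficients. Therefore $\psi^{\rm lo}=B\varphi$ on $\mathcal X\times\mathcal Y$, for a matrix $B$ with $\|B\|_{1\to1}\le C$.

Group the coordinates of $\varphi$ by corner and monomial. There are at most $Cs_0$ groups, and $\varphi(z)$ has at most one nonzero entry in each. Since $j_a+l_a=J+h$, its dimension satisfies

$$D\le Cs_02^{d(J+h)}\le Cs_0T^{d/(\beta s_0)}(L^2/\Delta)^{d/\beta}.$$

*Averaging the noise.* We use disjoint layers, as in the spanner bundles of Koutis (2014). Say that a set of rounds *represents* $z$ if a combination of its vectors $\varphi(z_t)$, with weights of $\ell_1$ norm at most $L$, is within $\ell_1$ distance $1/T$ of $\varphi(z)$. Place each round $t$, in order, in the first layer whose current members do not represent $z_t$, or in a new layer if all existing layers represent it. Lemma 2 with $m=T$ shows that every layer has at most $LD$ members.

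Let $n_1=\lceil(2\kappa L/\Delta)^2\rceil$. Suppose that the first $n_1$ layers all represent $z_t$. The average $\lambda$ of their weights has $\|\lambda\|_1\le L$. It also has $\|\lambda\|_2\le L/\sqrt{n_1}$, because the supports are disjoint. By (5), its objective value in (2) is at most

$$\frac\Delta4+\frac CT+\frac{C_0(1+L)}T+\frac\Delta2\le\Delta,$$

contrary to the hypothesis. So at most $n_1$ layers are used, and

$$n\le n_1LD\le Cs_0(\log T)\,T^{(3+2d/\beta)\gamma'+d/(\beta s_0)}\Delta^{-2-d/\beta}.$$

Choose $\gamma'$ and $s_0$ to make the exponent of $T$ smaller than $\gamma$. ∎

**Proof of Theorem 1.** Coverage follows from (4) and a union bound. Taking $\lambda=0$ shows that $w_t\le C$. Widths can only increase when rounds are removed from $\Omega$, so Lemma 3 applies to the subsequence with $w_t>\Delta$. Summing over dyadic values of $\Delta$ above $\Delta_0=T^{-\beta/(2\beta+d)}$ gives

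$$\sum_tw_t^2\le T\Delta_0^2+C_\gamma T^\gamma\Delta_0^{-d/\beta},$$

which is the claim. ∎

**Proof of Theorem 2.** Keeping one item per level-$J'$ cube costs at most $C/T$ per round, and leaves at most $2^{D_iJ'}$ items.

Give each stage, and also the unrecorded rounds, a separate i.i.d. noise sequence. When a round is assigned to a stage, use the next unused variable of that stage. This does not change the law of the process.

By induction over rounds and stages, the following depend only on the noise sequences of stages below $\ell$: whether a round reaches stage $\ell$, its candidate set there, and the pairs already in $\Omega_\ell$. The reason is that admission to $\Omega_\ell$ uses the pairs in $\Omega_\ell$ but not their ratings. Conditioning on those sequences lets us apply (4). By a union bound, all intervals examined by the algorithm are valid with probability at least $1-1/T$. The complementary event contributes at most $C$ to the regret.

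When the intervals are valid, the best candidate is never eliminated, and an item surviving stage $\ell$ is within $4\cdot2^{-\ell}$ of it. Thus a round in $\Omega_\ell$ costs at most $C2^{-\ell}$, and an unrecorded round costs at most $C/T$. Lemma 3 bounds $|\Omega_\ell|$, so

$$\mathrm{Reg}_T\le C+C\sum_{\ell\ge1}2^{-\ell}\min\big\{T,\ C_\gamma T^\gamma2^{\ell(2+d/\beta)}\big\}.$$

Splitting the sum at $2^\ell=T^{\beta/(2\beta+d)}$ proves the theorem. ∎

## APPENDIX B: PROOF OF LEMMA 2

Notation in this appendix is local to it. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Absolute values and the relation $\le$ are entrywise for matrices. Matrices indexed by a subset are padded with zeros.

### B.1 Systems and walks

A *system* is a finite ordered set $Z$ together with, for each $i\in[s]$, a partition of $Z$ into *$i$-blocks* and a function $a_i:Z\to[-1,1]$. There are at most $D$ blocks in total. Subsets of $Z$ inherit this structure. For $S\subset[s]$, put

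$$\mathcal V_S=\Big\{\sum_{i\in S}a_i\theta_i:\ \theta_i\text{ is constant on }i\text{-blocks},\ \|\theta_i\|_\infty\le1\Big\}.$$

The vectors in Lemma 2 define a system on $Z=[n]$. The $i$-block of $e$ records the position of the nonzero entry of $\varphi_e$ in group $i$, chosen arbitrarily if there is none, and $a_i(e)$ is that entry. By duality, we must find $e$ and $\lambda$ with $\|\lambda\|_1\le m^\gamma$ such that

$$\Big|v(e)-\sum_{e'<e}\lambda_{e'}v(e')\Big|\le1/m\quad\text{for all }v\in\mathcal V_{[s]}.\tag{6}$$

A subset $X\subset Z$ is *$\delta$-thick in $Z$* if it contains at least a fraction $\delta$ of every block of $Z$ that it meets. Thickness multiplies along chains of subsets.

**Pruning.** If $X\subset Z_0\subset Z$, then $X$ has a subset of size at least $|X|/2$ that is $|X|/(4s|Z_0|)$-thick in $Z_0$ and $|X|/(4s|Z|)$-thick in $Z$. To obtain it, repeatedly delete the remaining points of any block that violates either condition. Each block is emptied at most once, so each condition causes at most $|X|/4$ deletions.

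The *$S$-components* of $Z$ are the classes of the equivalence relation generated by sharing an $i$-block with $i\in S$. Let $E_S$ be the matrix that averages over $S$-components, and write $E_i=E_{\{i\}}$. Thus $E_\emptyset=I$. A matrix is *$S$-local* if it is nonnegative, has row and column sums at most one, and vanishes between different $S$-components. A *walk of type $S$ on $Z$* is a product

$$W=M_0E_{i_1}M_1\cdots E_{i_r}M_r,$$

where $i_1,\dots,i_r$ enumerate $S$ and $M_j$ is $\{i_1,\dots,i_j\}$-local. We use three facts.

- **(W1)** A product of walks is a walk whose type is the union of their types. Repeated factors $E_i$ are absorbed into the local matrices.
- **(W2)** If $X$ is $\delta$-thick in $Z$, a walk on $X$ is at most $\delta^{-s}$ times a walk of the same type on $Z$. Each $E_i$ on $X$ is at most $\delta^{-1}$ times its counterpart on $Z$, and local matrices stay local.
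- **(W3)** $E_S=E_{i_1}\cdots E_{i_r}E_S$ is a walk of type $S$.

### B.2 Two preparatory lemmas

**Lemma 4.** *For each $s$ and $\varepsilon\in(0,1)$ there is an integer $t$ such that the following holds for all large $m$. Every system with $1\le|Z|\le m$ has an $m^{-\varepsilon}$-thick subset $Z'$ with $|Z'|\ge m^{-\varepsilon}|Z|$ and this property: for every $U\subset[s]$, any product of $t$ walks of type $U$ on $Z'$ has Frobenius norm at most $m^\varepsilon$ on each $U$-component of $Z'$.*

*Proof.* Here $C$ depends only on $s$ and $\varepsilon$. Put $c=\varepsilon2^{-s-2}$.

*Step 1: an expanding subset.* Let $n_S(X)$ be the largest size of an $S$-component of $X$. Choose a nonempty $Z_0\subset Z$ that maximizes $|X|\prod_Sn_S(X)^{-2c}$, and write $n_S=n_S(Z_0)$. Then $|Z_0|\ge m^{-\varepsilon/2}|Z|$. Maximality also gives

$$|X|\le|Z_0|\,(n_S(X)/n_S)^{2c}\quad\text{for all }X\subset Z_0\text{ and all }S.\tag{7}$$

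Starting from $Z_0$, process the nonempty sets $S$ one at a time. Let $Z_1$ be the current set. Consider families of nonempty subsets of $Z_1$ such that no $i$-block with $i\in S$ meets two members. Choose such a family $\mathcal F_S$ that maximizes $\sum_{Y\in\mathcal F_S}|Y|^{1-c}$, and let its union $Z_2$ be the next current set.

For $e\in Y\in\mathcal F_S$, put $\xi(e)=(n_S/|Y|)^c$. Comparison with the family of $S$-components of $Z_1$ gives $|Z_1|\le\sum_{e\in Z_2}\xi(e)$. By (7), at most $|Z_0|x^{-2}$ points have $\xi\ge x$. Therefore

$$|Z_1|\le\int_0^\infty\min\{|Z_2|,|Z_0|x^{-2}\}\,dx=2\sqrt{|Z_2||Z_0|}.$$

After all sets $S$ are processed, at least $|Z_0|/C$ points remain. Prune them to obtain $Z'$. It is $1/C$-thick in $Z_0$, and for large $m$ it has the stated size and thickness in $Z$.

Let $N_S^Y(X)$ be the union of the $i$-blocks of $Y$, for $i\in S$, that meet $X$. For $X\subset Y\in\mathcal F_S$, we may replace $Y$ in the family by $X$ and $Y\setminus N_S^Y(X)$. Maximality gives

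$$|Y|^{1-c}\ge|X|^{1-c}+\big(|Y|-|N^Y_S(X)|\big)|Y|^{-c},$$

and so $|N_S^Y(X)|\ge|Y|^c|X|^{1-c}$. Each $S$-component of $Z'$ lies in one such $Y$. For $X$ inside that component, thickness in $Z_0$ gives $|N_S^Y(X)|\le C|N_S^{Z'}(X)|$. Hence the uniform probability $P$ on the component satisfies

$$P(X)^{1-c}\le CP\big(N_S^{Z'}(X)\big).\tag{8}$$

*Step 2: a Nash inequality.* Work on one $(S\cup\{i\})$-component of $Z'$, with uniform probability $P$. Let $A$ be a union of $S$-components and $B$ a union of $i$-blocks in it. Then $N^{Z'}_{S\cup\{i\}}(A\cap B)\subset A\cup B$, so (8) gives $P(A\cap B)\le C\max\{P(A),P(B)\}^{1+c}$. Also $P(A\cap B)\le\min\{P(A),P(B)\}$. A weighted geometric mean of the two bounds yields

$$P(A\cap B)\le C\big(P(A)P(B)\big)^\rho,\qquad\rho=\frac{1+c}{2+c}>\frac12.$$

Fix $q\in(1/\rho,2)$. For $u\ge0$, Markov's inequality gives $\int_0^\infty P(u>x)^\rho dx\le C\|u\|_{L^q(P)}$. Given $h\ge0$, put $w=E_ih$ and $u=E_Sw$. Integrating over their level sets,

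$$\|u\|_{L^2}^2=\int uw\,dP\le C\|u\|_{L^q}\|w\|_{L^q}\le C\|u\|_{L^2}\|h\|_{L^1}^\vartheta\|h\|_{L^2}^{1-\vartheta},\qquad\vartheta=\frac2q-1.$$

On this component, $E_{S\cup\{i\}}h$ is the constant $\|h\|_{L^1}$. Cancel $\|u\|_{L^2}$, square, multiply by the size of the component, and sum over components with Hölder's inequality. This gives, on $Z'$,

$$\|E_SE_ih\|\le C\|E_{S\cup\{i\}}h\|^\vartheta\|h\|^{1-\vartheta}.\tag{9}$$

*Step 3: products of walks.* Let $W=M_0E_{i_1}M_1\cdots E_{i_r}M_r$ have type $U$, and let $h\ge0$ with $\|h\|=1$. Put $S_j=\{i_1,\dots,i_j\}$, $h_r=h$ and $h_{j-1}=E_{i_j}M_jh_j$. All factors are contractions, and $E_{S_j}M_j\le E_{S_j}$. So (9) gives $\|E_{S_{j-1}}h_{j-1}\|\le C\|E_{S_j}h_j\|^\vartheta$. Iterating and rescaling, every $h\ge0$ satisfies

$$\|Wh\|\le C\|E_Uh\|^{\vartheta^s}\|h\|^{1-\vartheta^s}.$$

Now apply successive walks of type $U$ to a unit point mass in a $U$-component of size $n$. Every iterate $h$ has $\|E_Uh\|\le n^{-1/2}$. Thus $x=\sqrt n\|h\|$ starts at $\sqrt n$, and each walk replaces it by at most $Cx^{1-\vartheta^s}$. After a number $t$ of walks depending only on $s$ and $\varepsilon$, we have $x\le Cm^{\varepsilon/2}\le m^\varepsilon$. Each of the $n$ columns of the product therefore has norm at most $m^\varepsilon/\sqrt n$. ∎

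The next lemma uses the determinant argument familiar from linear bandits (Abbasi-Yadkori et al., 2011).

**Lemma 5.** *Let $(\phi_e)_{e\in Y}$ be an ordered family of $n$ vectors, and put $\Lambda_X=I+\sum_{e\in X}\phi_e\phi_e^\top$. Suppose that $\log\det\Lambda_Y\le\Gamma$ for an integer $1\le\Gamma\le n$. Then there are subsets $Y^-$ and $Y^+$ such that $Y^-$ entirely precedes $Y^+$, $|Y^+|\ge n/(4\Gamma)$, and*

$$\phi_e^\top\Lambda_{Y^-}^{-1}\phi_e\le12\Gamma^2/n\quad\text{for all }e\in Y^-\cup Y^+.$$

*Proof.* Put $\tau=4\Gamma^2/n$. Call $X$ *flat* if $\phi_e^\top\Lambda_X^{-1}\phi_e\le\tau$ for all $e\in X$. Unions of flat sets are flat, so every set has a largest flat subset, which grows with the set. Deleting a point that violates flatness lowers the log-determinant by more than $\tau$. Hence the largest flat subset omits at most $\Gamma/\tau=n/(4\Gamma)$ points.

Cut $Y$ into $\Gamma$ consecutive intervals, each of size at least $n/(2\Gamma)$. Let $X_j$ be the largest flat subset of the first $j$ intervals, with $X_0=\emptyset$. For some $j$, the log-determinant increases by at most one from $X_{j-1}$ to $X_j$. Since $\Lambda_{X_{j-1}}\preceq\Lambda_{X_j}$, this forces $\Lambda_{X_j}\preceq3\Lambda_{X_{j-1}}$. Take $Y^-=X_{j-1}$, and let $Y^+$ be the part of $X_j$ in the $j$th interval. ∎

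### B.3 Filters

A *$U$-filter from $Z$ to $Z^+\subset Z$* is a finite family of strictly lower triangular matrices $G$, called its terms. Each term vanishes outside the rows in $Z^+$ and carries a nonempty type $\mathrm{ty}(G)\subset U$. With $\Pi$ the coordinate projection onto $Z^+$, put

$$H_S=\Pi+\sum_{G:\ \mathrm{ty}(G)\subset S}G.$$

One may think of $H_Sv$ as the residual left after predicting $v$ from earlier points, using only the groups in $S$. The filter has:

- *cost $L$* if $|G|\le L_GW_G$ for walks $W_G$ of type $\mathrm{ty}(G)$ and numbers $L_G\ge1$ with $1+\sum_GL_G\le L$;
- *range $B$* if $Gu\in B\|u\|_\infty\Pi\mathcal V_{\mathrm{ty}(G)}$ for every term $G$ and vector $u$;
- *accuracy $\eta$ on $S$* if $\|H_Sv\|_\infty\le\eta$ for all $v\in\mathcal V_S$.

The cost bounds both the number of terms and $\|H_S\|_{\infty\to\infty}$. Also, $H_S\mathcal V_S\subset(1+sLB)\Pi\mathcal V_S$. Restricting a filter to fewer output rows preserves all three properties.

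The *composition* of two successive filters has the terms $G_2G_1$, $G_2\Pi_1$ and $\Pi_2G_1$, each with the union of the types of its factors. Its operators are $H_S^{(2)}H_S^{(1)}$. By (W1), costs multiply when they are measured by walks on a common set.

**Lemma 6.** *For nonempty $U\subset[s]$, $\gamma\in(0,1)$ and $a\ge1$, there is $b$ such that the following holds for all large $m$. Every system with $m^\gamma D\le|Z|\le m$ has a $U$-filter with cost $m^\gamma$, range $m^b$, and accuracy $m^{-a}$ on every $S\subset U$. Its output $Z^+$ is $m^{-\gamma}$-thick in $Z$ and satisfies $|Z^+|\ge m^{-\gamma}|Z|$.*

Lemma 2 follows by taking $U=[s]$ and $a=1$, since any row $e\in Z^+$ of $H_U$ then gives (6).

*Proof.* We use induction on $|U|$. Put $\varepsilon=\gamma/(30s)$, and take $Z'$ and $t$ from Lemma 4. All exponents chosen below are independent of $m$ and of the system.

Write $A\theta=\sum_{i\in U}a_i\theta_i$, where $\theta$ has one coordinate per $i$-block for each $i\in U$. Steps 1 to 3 construct a preliminary filter from $Z'$ to a set $Z''$ with $|Z''|\ge m^{-\varepsilon}|Z'|$. It has cost $m^\varepsilon$, range $m^{O(1)}$, accuracy $m^{-a}$ on every proper subset of $U$, and the following property.

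> $(\ast)$ For each $U$-component $Y$ of $Z'$, the matrix formed by the rows $Y\cap Z''$ of $H_UA$ is within $m^{-a-3}$, in operator norm, of a matrix of rank $O(m^{7\varepsilon})$.

If $|U|=1$, the empty filter with $Z''=Z'$ does this, because the rank is at most one. Assume for Steps 1 to 3 that $|U|\ge2$.

*Step 1: repeated fitting.* Put $R=\lceil(a+4)/\varepsilon\rceil$, $N=2tR$ and $\gamma'=\varepsilon/(2s^3N^2)$. A *sweep* composes one $(U\setminus\{i\})$-filter for each $i\in U$. Each of these is supplied by the induction hypothesis, with parameter $\gamma'$, on the output of its predecessor. The preliminary filter is the composition of $N$ sweeps, starting on $Z'$.

All intermediate sets have size at least $m^{-sN\gamma'}|Z'|\ge m^{\gamma-2\varepsilon}D$, so the induction hypothesis applies. They are also $m^{-sN\gamma'}$-thick in $Z'$. By (W2), each constituent filter has cost at most $m^{2s^2N\gamma'}$ when measured by walks on $Z'$. The product of all these costs is at most $m^\varepsilon$.

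Any prescribed accuracy $m^{-a_j}$ can be achieved by sweep $j$ on all proper subsets $S$ of $U$. Indeed, $S\subset U\setminus\{i\}$ for some $i$. The filters preceding the one for $U\setminus\{i\}$ map $\mathcal V_S$ into $m^{O(1)}\mathcal V_S$ on their output, and the later ones amplify errors by at most $m^\varepsilon$. It suffices to choose the accuracy exponents in order, each large compared with the earlier range exponents.

A term $G$ of sweep $j$ is a product of projections and terms of its constituent filters. Define its *head* $\mathrm{hd}(G)$ as the type of the last such term applied. The head is a proper subset of $U$, and it is contained in $\mathrm{ty}(G)$. For some exponent $b_j$,

$$Gu\in m^{b_j}\|u\|_\infty\Pi_j\mathcal V_{\mathrm{hd}(G)}.\tag{10}$$

We take $b_0=0$ and $a_j=b_{j-1}+a+5$. The first sweep then gives the whole composition accuracy $m^{-a}$ on proper subsets of $U$.

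*Step 2: cancellation.* For a proper subset $S_0$ of $U$, inclusion–exclusion gives

$$\sum_{S_0\subset S\subset U}(-1)^{|U\setminus S|}H_S^{(j)}=\sum_{G:\ \mathrm{ty}(G)\cup S_0=U}G,$$

where $G$ runs over the terms of sweep $j$. Every operator on the left except $H_U^{(j)}$ is small on $\mathcal V_{S_0}$. Therefore

$$\Big\|H_U^{(j)}v-\sum_{G:\ \mathrm{ty}(G)\cup S_0=U}Gv\Big\|_\infty\le2^sm^{-a_j}\quad\text{for }v\in\mathcal V_{S_0}.\tag{11}$$

Take $i\in U$ and $v\in\mathcal V_{\{i\}}$. Apply (11) to the first sweep with $S_0=\{i\}$. In each later sweep, apply it to each summand with $S_0$ equal to the head of the latest factor, as (10) permits. This yields

$$\Big\|H_Uv-\sum G_N\cdots G_1v\Big\|_\infty\le\sum_{j=1}^N2^sm^{3\varepsilon+b_{j-1}-a_j}\le m^{-a-4}.\tag{12}$$

The three factors $m^\varepsilon$ bound the number of summands, the size of the earlier products, and the amplification by later sweeps. The sum on the left runs over at most $m^\varepsilon$ sequences. They depend on $i$ but not on $v$, and they satisfy $\mathrm{ty}(G_{j+1})\cup\mathrm{hd}(G_j)=U$. In particular, any two consecutive factors have types that cover $U$.

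*Step 3: low rank.* All terms are block diagonal over the $U$-components of $Z'$. Fix one component. Split a product in (12) into $R$ groups of $2t$ consecutive factors. By (W1), each group is bounded entrywise by $m^\varepsilon$ times a product of $t$ walks of type $U$. By Lemma 4, its Frobenius norm is at most $m^{2\varepsilon}$.

Each group is therefore a matrix of rank at most $m^{6\varepsilon}$ plus a remainder of norm at most $m^{-\varepsilon}$. The full product differs from the product of the $R$ remainders by a matrix of rank at most $Rm^{6\varepsilon}$. The product of the remainders has norm at most $m^{-R\varepsilon}\le m^{-a-4}$.

Now sum over the sequences and over $i\in U$. Each map $\theta_i\mapsto a_i\theta_i$ has operator norm at most $\sqrt m$. The error in (12) contributes operator norm at most $\sqrt m\,m^{-a-4}$ for each $i$. The total rank is at most $sRm^{7\varepsilon}$, and the total error is at most $s(m^\varepsilon+1)m^{-a-7/2}\le m^{-a-3}$. This proves $(\ast)$.

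*Step 4: the final fit.* This step applies for every $|U|\ge1$. Put $\eta=m^{-a-2}$, and let $\phi_e^\top$ be row $e$ of $H_UA/\eta$. Fix a $U$-component $Y$ of $Z'$, and consider the matrix with rows $\phi_e^\top$ for $e\in Y\cap Z''$. By $(\ast)$, it has $O(m^{7\varepsilon})$ singular values above $1/m$, and these are at most $m^{a+3}$. Its log-determinant in the sense of Lemma 5 is therefore at most $\Gamma=\lceil m^{8\varepsilon}\rceil$.

Discard the components with $|Y\cap Z''|<\max\{\Gamma,m^{-2\varepsilon}|Y|\}$. There are at most $D$ components, so this loses at most $D\Gamma+m^{-2\varepsilon}|Z'|\le|Z''|/2$ points. Apply Lemma 5 to $Y\cap Z''$ for each remaining $Y$. Let $Z^+=\bigcup_YY^+$, with projection $\Pi^+$. Then $|Z^+|\ge|Z''|/(8\Gamma)\ge m^{-11\varepsilon}|Z|$.

Define

$$F(e,e')=\phi_e^\top\Lambda_{Y^-}^{-1}\phi_{e'}\qquad(e\in Y^+,\ e'\in Y^-),$$

with all other entries zero. This matrix is strictly lower triangular. By Cauchy–Schwarz, $|F|\le12\Gamma^2m^{2\varepsilon}E_U\le m^{19\varepsilon}E_U$, where $E_U$ acts on $Z'$. Compose the preliminary filter with the filter whose only term is $-F$, of type $U$. It remains to check the required properties, with $H_S$ still denoting the preliminary operators.

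*Accuracy.* For proper $S$, the new operator is $\Pi^+H_S$, so accuracy is preserved. For $S=U$, $\|\theta\|_\infty\le1$ and $e\in Y^+$,

$$\big|\big((\Pi^+-F)H_UA\theta\big)(e)\big|=\eta\,\big|\phi_e^\top\Lambda_{Y^-}^{-1}\theta\big|\le\eta\sqrt{12\Gamma m}\le m^{-a}.$$

*Range.* Vectors $\phi_e$ from different components have disjoint supports. Hence $Fu=\Pi^+H_UA\hat\theta$, where

$$\hat\theta=\eta^{-1}\sum_Y\Lambda_{Y^-}^{-1}\sum_{e'\in Y^-}\phi_{e'}u(e').$$

We have $\|\hat\theta\|_\infty\le m^{O(1)}\|u\|_\infty$, and $H_U$ maps $\mathcal V_U$ into $m^{O(1)}\mathcal V_U$ on $Z''$. So $F$, and with it the composition, has range $m^{O(1)}$.

*Cost.* By (W3) and (W1), the cost measured on $Z'$ is at most $m^{21\varepsilon}$. Each term is dominated by a multiple of a single walk. So (W2) bounds the cost on $Z$ by $m^{(21+s)\varepsilon}\le m^\gamma$.

Finally, prune $Z^+$. This keeps at least half of its points and makes it $m^{-11\varepsilon}/(4s)$-thick in $Z$, which suffices for large $m$. ∎

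## APPENDIX C: PROOF OF THEOREM 3

Put $J=\lceil\log_2T/(2\beta+d)\rceil$, $\varepsilon=M^22^{-\beta J}$ and $\bar\ell=\lfloor\beta J\rfloor$. Let $\Delta_\ell=M^22^{-\ell}$ for $0\le\ell\le\bar\ell$, so that $\varepsilon\le\Delta_{\bar\ell}\le2\varepsilon$.

A *node of height $j$* is a pair $(I,Q)$, where $I$ is a level-$j$ cube meeting $\mathcal X$ and $Q$ is a level-$(J-j)$ cube meeting $\mathcal Y$. For $j\ge1$, its *children* are the nodes $(I',Q')$ of height $j-1$ with $I'\supset I$ and $Q'\subset Q$. There are at most $(J+1)K^22^{dJ}$ nodes, each with at most $2^{D_i}$ children.

**Algorithm 2.** A node that is *settled at stage $\ell$* has a champion item in $Q\cap\mathcal Y$ and a set $\mathcal S_\ell$ of surviving children. Nodes of height zero are settled at every stage, with a fixed arbitrary champion. All nodes are settled at stage zero, with all children surviving and an arbitrary champion.

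1. A user $x$ enters at the node of height $J$ with $x\in I$. If that node is settled at stage $\bar\ell$, recommend its champion from that stage. Otherwise, let $\ell$ be its first unsettled stage.
2. While the current node has a child in $\mathcal S_{\ell-1}$ that is unsettled at stage $\ell$, move to such a child.
3. At the node reached, run a *trial*: draw a child uniformly from $\mathcal S_{\ell-1}$ and recommend its stage-$\ell$ champion.
4. After $n_\ell=\lceil C\Delta_\ell^{-2}\log T\rceil$ trials, the node becomes settled at stage $\ell$. The score of a child is the sum of its ratings in these trials, multiplied by $|\mathcal S_{\ell-1}|/n_\ell$. The node adopts the champion of the child with the best score. If the node has height $j$, then $\mathcal S_\ell$ consists of the members of $\mathcal S_{\ell-1}$ whose scores are within $(3j+1)\Delta_\ell$ of the best.

The surviving children of a settled node are settled at the same stage, so the descent is well defined. The user belongs to the user cube of every descendant of the entry node.

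**Accuracy of the scores.** Fix a node, a stage and a child. The difference between the child's score and the average of its champion's mean rating over all users in the trials is an average of $n_\ell$ martingale differences. These are conditionally sub-Gaussian with parameter at most $C$. There are polynomially many choices of node, stage and child. For a large enough constant in $n_\ell$, all such differences are therefore at most $\Delta_\ell$ in absolute value, with probability at least $1-1/T$.

Work on this event. By (3), the difference between two scores is within $2\Delta_\ell+\varepsilon\le3\Delta_\ell$ of the difference between the two champions' mean ratings, for every $x\in I$.

**Quality of the survivors.** Put $V(x,Q)=\max_{y\in Q\cap\mathcal Y}R^*(x,y)$. We claim that a node $(I,Q)$ of height $j$, settled at stage $\ell$, satisfies the following for every $x\in I$.

- (a) Its champion has mean rating at least $V(x,Q)-(3j+1)\Delta_\ell$.
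- (b) Every child $(I',Q')$ with $V(x,Q')=V(x,Q)$ survives.
- (c) Every surviving child has $V(x,Q')\ge V(x,Q)-(6j+2)\Delta_\ell$.

At height zero, (a) holds because ratings vary by at most $\varepsilon$ over $Q$. At stage zero and positive height, the claims follow from $|R^*|\le M^2$.

For the remaining cases, use induction on stage and height. An optimal child for $x$ belongs to $\mathcal S_{\ell-1}$, and its stage-$\ell$ champion is within $(3j-2)\Delta_\ell$ of $V(x,Q)$. Its score is thus within $(3j+1)\Delta_\ell$ of the best, which gives (b). The winning champion is at most $3\Delta_\ell$ worse than this child's champion, which gives (a). Any surviving champion is at most $(3j+4)\Delta_\ell$ worse than it, which gives (c).

**Regret.** The item recommended in a stage-$\ell$ trial is reached from the entry node along $J$ edges that survived stage $\ell-1$. By (c), its regret is at most $J(6J+2)\Delta_{\ell-1}+\varepsilon\le CJ^2\Delta_\ell$. By (a), every other round costs at most $CJ\varepsilon$. The failure event contributes at most $C$. Hence

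$$\mathrm{Reg}_T\le CJ^32^{dJ}\sum_{\ell=1}^{\bar\ell}n_\ell\Delta_\ell+CJT\varepsilon+C\le CJ^32^{(d+\beta)J}\log T+CJT2^{-\beta J}\le CT^\alpha\log^4T.\qquad∎$$

## APPENDIX D: PROOF OF THEOREM 4

Let the noise be $N(0,\sigma^2)$. We use two elementary facts.

**Finding one good item.** Suppose that for $\tau$ rounds all available items have the same mean, except for one whose mean is higher by $\Delta$. Suppose that this item is uniformly distributed among $k\ge2$ candidates. Then

$$\tau\Delta^2\le\sigma^2k/4\quad\Longrightarrow\quad\text{expected regret}\ \ge\ \tau\Delta/4.\tag{13}$$

The argument is that of Auer et al. (2002). Let $n_j$ be the expected number of recommendations of candidate $j$ when no item is good. By Pinsker's inequality, the expected number when $j$ is good is at most $n_j+\tau\Delta\sqrt{n_j}/(2\sigma)$. The average over $j$ is at most $\tau/k+\tau\Delta\sqrt{\tau/k}/(2\sigma)\le3\tau/4$.

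**Smoothing a step function.** Assign a vector of norm at most one to each cube of a grid of side $h\le1$, and let $s\ge4$. There is a function with Hölder norm at most $C(s/h)^\beta$ that takes the assigned value at all points at distance at least $h/s$ from the boundary of their cube. To construct it, multiply each vector by a smooth cutoff supported inside its cube, with derivatives of order $j$ bounded by $C_j(s/h)^j$. The supports are disjoint, so the sum obeys the same derivative bounds. Interpolating between orders $r$ and $r+1$ bounds its Hölder norm.

**Proof of (i).** Let $J$ be the least integer with $2^{J(2\beta+d)}\ge T$. On the side whose dimension is $d$, choose nested families of $\lceil2^{dj}\rceil$ level-$j$ cubes for $j\le J$, so that each chosen cube of level below $J$ has a chosen subcube. This is possible because $d$ is at most the ambient dimension. The $k=\lceil2^{dJ}\rceil$ centers at level $J$ form a set of dimension $d$ with constant $2$. By the smoothing fact, a scalar tower may take arbitrary values of size at most $c2^{-\beta J}$ at these points. Put $\Delta=c'2^{-\beta J}$, with $c'$ small.

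If $d=d_i$, use a single user and these $k$ items, and give a uniformly random item mean $\Delta$ and the others mean zero. Then (13) applies with $\tau=T$.

If $d=d_u$, use these $k$ users and two distant items with opposite embeddings. Give the users independent random signs, so that the mean ratings are $\pm\Delta/2$. Present each user for $\tau=\lfloor T/k\rfloor$ consecutive rounds. Then (13) applies to each user, with two candidates.

In both cases the regret is at least $cT\Delta\ge cT^\alpha$. ∎

**Proof of (ii).** Work in the first $d$ coordinates of both ambient cubes, with the others set to zero. Let $s=\lfloor c_1\sqrt{\log\min\{p,T\}}\rfloor$. By part (i), we may assume that $s$ exceeds any fixed constant. Let $b$ be the largest multiple of $s$ with $b^\beta\le2^s$, so that $b\ge2^{s/\beta}/2$. For a small enough $c_1$,

$$b^{ds}\le p,\qquad b^{2s}\le T^{1/(2\beta+d)}.$$

*Users and items.* Let $\Sigma=\{b/s,\dots,b-b/s-1\}^d$. The number of words in $\Sigma^s$ is

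$$S=b^{ds}(1-2/s)^{ds}\in[16^{-d}b^{ds},\,b^{ds}].$$

For a word $u=(u_1,\dots,u_s)$, define the user

$$x(u)=\sum_{a=1}^su_ab^{-a}+\tfrac12b^{-s}\mathbf 1.$$

For $0\le a\le s$, the prefix $(u_1,\dots,u_a)$ identifies the grid cube of side $b^{-a}$ containing $x(u)$. The point is at distance at least $b^{-a}/s$ from the boundary of that cube.

Divide the item cube into $n=N^d$ cubes $Q$ of side $1/N$, with $N$ chosen below. Let $y(Q,u)$ be the image of $x(u_s,\dots,u_1)$ under the rescaling of $[0,1]^d$ onto $Q$. Assign a hidden word $\omega^Q$ to each $Q$.

*The towers.* We claim that model (1) contains a function with

$$R^*\big(x(u),y(Q,u)\big)=\Delta\,\mathbf 1\{u=\omega^Q\},\qquad\Delta=B(Nb^s)^{-\beta},\quad B=c_2s^{-2\beta-1}b^\beta.\tag{14}$$

Put $\delta_a=\mathbf 1\{u_a=\omega_a^Q\}$. Telescoping gives

$$\prod_{a=1}^s\delta_a=\prod_{a=1}^s\big(\delta_a-\tfrac12\big)+\frac12\sum_{a=1}^s\ \prod_{a'<a}\delta_{a'}\prod_{a'>a}\big(\delta_{a'}-\tfrac12\big).\tag{15}$$

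The $a$th summand is an inner product. Its user factor is the one-hot encoding of $(u_1,\dots,u_{a-1})$, which is constant on grid cubes of side $b^{-(a-1)}$. Its item factor is the one-hot encoding of $(\omega^Q_1,\dots,\omega^Q_{a-1})$ multiplied by $\frac12\prod_{a'>a}(\delta_{a'}-\frac12)$. Because the digits are reversed, this is constant on grid cubes of side $b^{-(s-a)}/N$. After smoothing, the product of the two Hölder norms is at most $Cs^{2\beta}(Nb^{s-1})^\beta$.

The first product on the right of (15) is a function of the item alone and has absolute value $2^{-s}$. After smoothing, its norm is at most $C2^{-s}(sNb^s)^\beta\le Cs^\beta(Nb^{s-1})^\beta$, since $b^\beta\le2^s$.

Multiply these $s+1$ inner products by $\Delta$, rescale each pair of factors to have equal norms, and concatenate. Each resulting tower has squared norm at most $Cs^{2\beta+1}(Nb^{s-1})^\beta\Delta=Cc_2$, which is at most $M^2$ for small $c_2$. The embedding dimension is $1+\sum_{a=1}^s|\Sigma|^{a-1}\le S\le p$. This proves (14).

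*The catalogs.* Let $C_3=8\cdot16^d/\sigma^2$, and let $N$ be the least integer with $(Nb^s)^{2\beta+d}\ge C_3TB^2$. For large $s$ we have $2^{s/2}\le B\le b^\beta$. It follows that $N\ge b^s$, that $S\le n\le T$, and that $(Nb^s)^{2\beta+d}\le CTB^2$.

Form $\lfloor n/S\rfloor$ disjoint groups of $S$ item cubes. Independently in each group, assign the hidden words by a uniformly random bijection with $\Sigma^s$. For each group, and for each of the first $\lfloor S/2\rfloor$ words $u$ in a fixed order, run an episode of $\tau=\lfloor T/n\rfloor$ rounds. In this episode the user is $x(u)$ and the catalog is $\{y(Q,u):Q\text{ in the group}\}$. The episodes occupy between $T/16$ and $T$ rounds. Fill the remaining rounds arbitrarily.

*The regret.* Each episode has exactly one good item. Condition on the good items of all earlier episodes and on the history. The current good item is then uniform among at least $S/2$ candidates. Moreover,

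$$\tau\Delta^2\le TB^2N^{-d}(Nb^s)^{-2\beta}\le b^{ds}/C_3\le\sigma^2S/8.$$

So (13) applies in every episode, and

$$\mathfrak R_T(p)\ge\frac{T\Delta}{64}\ge cT^\alpha B^{d/(2\beta+d)}\ge cT^\alpha2^{sd/(4\beta+2d)}.$$

The choice of $s$ completes the proof. ∎
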